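# How Many Missing Features Is a Corrupted Feature Worth to a Linear Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that was prepared for missing features may later meet features that are present but wrong. We ask how many adversarial deletions a linear classifier must tolerate to guarantee that some linear classifier tolerates $k$ adversarial corruptions with no increase in risk. For unrestricted classifiers the classical answer is $2k$. We prove that for linear classifiers with $K$ classes and $\pm1$ features, $(2K-1)k$ deletions suffice, and that the constant $2K-1$ cannot be lowered. With two classes the answer is exactly $3k$. If the adversary chooses the features but their new values are independent, bounded, zero-mean noise, then $(K-1+o(1))k$ deletions suffice, up to any fixed positive increase in risk. The constant $K-1$ is also optimal. Our upper bounds need no margin assumption, and the new classifier is obtained by rescaling features without looking at any data. With adjusted budgets, they extend to features of unequal value and to bounded real features that stay away from zero.

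## 1. Introduction

The inputs of a deployed classifier can fail in two ways. A feature can go missing, in which case the classifier knows not to rely on it. It can also be corrupted, in which case a wrong value arrives with no warning. Consider a system that diagnoses a machine from a large panel of pass/fail sensors. A disconnected sensor contributes nothing to the decision, while a miswired sensor pushes the decision the wrong way. If we have verified that the system survives any thirty disconnections, we would like to know how many miswired sensors it can be made to survive.

Dekel and Shamir (2008) study both types of noise for binary linear classifiers, letting an adversary choose the affected features of each instance. They train against deletion. They then show that the resulting classifier also handles random corruption, provided that its margin is large compared to its largest weight. Assuming sufficiently redundant features, they conclude that the two types of noise are equally easy to withstand. This suggests a question with no margin or redundancy in it. *If a linear classifier has a certain risk under $N$ deletions, for which $k$ must there be a linear classifier with the same risk under $k$ corruptions?*

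The original classifier need not tolerate even one corruption. It may put an enormous weight on one feature that always agrees with the label, which is harmless under deletion and fatal under corruption. We must therefore be allowed to change the weights. The question is whether a good change always exists, and whether its cost is independent of the number of features.

We show that it does, and we find the exchange rate. The table states our results for $\pm1$ features and $K$ classes, with no restriction on the number of features.

| Noise on $k$ features | Deletions that always suffice | Deletions that may not suffice |
|---|---|---|
| adversarial, $K=2$ | $3k$ | $3k-1$ |
| adversarial, any $K$ | $(2K-1)k$ | $(2K-1)k-K+1$ |
| random, any $K$ | $(K-1)k+O(k^{3/4})$ | $(K-1)k-1$ |

In the last row the risk may grow by $\epsilon\in(0,\frac1{400K})$, and the hidden constant depends on $K$ and $\epsilon$. With two classes, then, random corruption is asymptotically as cheap as deletion for *every* distribution over $\pm1$ features. With three classes it can be twice as expensive.

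We prove the upper bounds in two ways. For two classes we clip the weights at an explicit level, which turns spare deletion budget into margin relative to the $L_\infty$ norm (Sec. 2). With more classes, each pair of classes asks for its own clipping level, and these requests conflict. We use a minimax argument to show that one scale factor per feature can serve all pairs at once (Sec. 3). Our lower bounds hold against all linear classifiers, however they are obtained (Sec. 4).

### 1.1. Related Work

Linear classification under adversarial feature deletion was studied by Globerson and Roweis (2006). We use the model of Dekel and Shamir (2008), developed further by Dekel et al. (2010), with the usual multiclass extension. The closest earlier result is Theorem 3 of Dekel and Shamir. It treats random corruption and two classes, and it bounds the risk by a margin loss. We bound the risk by the deletion risk itself, and we also treat adversarial values and many classes. We know of no earlier determination of these exchange rates.

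For unrestricted classifiers, the question is the classical comparison of errors and erasures in coding theory. Two examples with different labels that both survive $2k$ deletions differ in more than $2k$ features, so a nearest neighbor rule corrects $k$ corruptions. Defenses against sparse corruption typically give up linearity, by voting over feature subsets (Mesterharm et al., 2019; Levine & Feizi, 2020) or by discarding the extreme terms of an inner product (Delgosha et al., 2021). Diakonikolas et al. (2025) compare missing and corrupted coordinates in the training data of Gaussian linear regression, whereas our noise appears after training.

Several of our tools are borrowed. The dual description of a budgeted adversary appears in Bertsimas and Sim (2004) and in the linear program of Dekel and Shamir. Lemma 2(a) is the standard Auerbach basis bound on total sensitivity (see Dasgupta et al., 2009; Langberg & Schulman, 2010). Our rescaling is similar in spirit to the reweighting of Cohen et al. (2015), who shrink a few rows of a matrix so that no row has high leverage.

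## 2. A Clipping Rule for Two Classes

We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The coordinate-wise product of two vectors is $\mathbf w\circ\mathbf x$.

### 2.1. Three Types of Noise

We define the model for any number of classes $K\ge2$. For $\mu\in(0,1]$, the instance space is
$$\mathcal X_\mu=\{\mathbf x\in\mathbb R^n:\ \mu\le|x_j|\le1\text{ for all }j\},$$
so that $\mathcal X_1=\{\pm1\}^n$. Feature $j$ has a value $v_j\in(0,1]$, and $V(S)=\sum_{j\in S}v_j$. We speak of *unit values* when every $v_j$ is $1$.

A linear classifier $(W,\mathbf b)$ has a weight vector $\mathbf w_y\in\mathbb R^n$ and a bias $b_y$ for each class. Its *margin* for $y$ over $y'$ on an input $\mathbf x$ is $b_y-b_{y'}+\langle\mathbf w_y-\mathbf w_{y'},\mathbf x\rangle$. It makes a mistake unless the true label has a positive margin over every other class.

An adversary sees the classifier and the example, and picks a set $S$ with $V(S)$ at most its budget. It then does one of three things.

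- *Deletion:* the features in $S$ are set to $0$.
- *Corruption:* the features in $S$ are set to numbers in $[-1,1]$ of its choice.
- *Random corruption:* the features in $S$ are drawn independently from zero-mean distributions on $[-1,1]$ of its choice.

Given a distribution on $\mathcal X_\mu\times[K]$, we denote the probability of a mistake against the worst such adversary by $\mathcal R^{\rm del}_N$, $\mathcal R^{\rm cor}_k$ and $\mathcal R^{\rm rnd}_k$. The subscript is the budget.

It is convenient to let the deleting adversary act fractionally. Let $B_N=\{\mathbf t\in[0,1]^n:\langle\mathbf v,\mathbf t\rangle\le N\}$, and define
$$T_N(\mathbf u)=\max_{\mathbf t\in B_N}\langle\mathbf t,\mathbf u\rangle,\qquad F_N(\mathbf u)=\sum_ju_j-T_N(\mathbf u).$$
Linear programming duality gives
$$F_N(\mathbf u)=\max_{\ell\ge0}\Big(\sum_j\min\{u_j,\ell v_j\}-N\ell\Big).\tag{1}$$

Let $N^+=\lceil N\rceil$ for unit values, and $N^+=N+1$ otherwise. The greedy maximizer in $T_N$ uses only positive coordinates of $\mathbf u$ and has at most one fractional entry. Rounding that entry up gives a set of value at most $N^+$. Hence, if $(W,\mathbf b)$ withstands deletion with budget $N^+$ on $(\mathbf x,y)$, then
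$$b_y-b_{y'}+F_N\big((\mathbf w_y-\mathbf w_{y'})\circ\mathbf x\big)>0\quad\text{for all }y'\ne y.\tag{2}$$

One direction of our comparison is immediate. With unit values and an integer $k$, every linear classifier satisfies $\mathcal R^{\rm del}_{2k}\le\mathcal R^{\rm cor}_k$. Indeed, split the deleted set into two parts of size at most $k$. The damaged instance is the average of the two instances obtained by negating one part or the other. The rest of the paper concerns the opposite direction.

### 2.2. Turning Deletions into Margin

In this subsection we assume $K=2$, $\mu=1$ and unit values. We use labels $y\in\{\pm1\}$ and a single pair $(\mathbf w,b)$, with margin $y(b+\langle\mathbf w,\mathbf x\rangle)$. Put $a_j=|w_j|$, and number the features so that $a_1\ge\dots\ge a_n$.

**Theorem 1.** *Let $k,\gamma\ge1$ be integers and let $N=k+2\gamma$. Let $\tau\ge0$ be the unique solution of*
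$$\sum_{j>N}[a_j-\tau]_+=\gamma\tau,$$
*and obtain $\mathbf w'$ by clipping each coordinate of $\mathbf w$ to $[-\tau,\tau]$. Then for every $\mathbf x\in\{\pm1\}^n$,*
$$F_k(\mathbf w'\circ\mathbf x)\ \ge\ F_N(\mathbf w\circ\mathbf x)+\gamma\tau.$$

*Proof.* The left side of the equation for $\tau$ is continuous, nonnegative and nonincreasing, so the solution exists and is unique. Put $c_j=[a_j-\tau]_+$ and $c(S)=\sum_{j\in S}c_j$. Let $P=\{j:w_jx_j>0\}$, and let $P_m$ consist of the $m$ smallest indices in $P$, or all of $P$ if $|P|<m$. Deleting $P_N$ is optimal against $\mathbf w$, and deleting $P_k$ is optimal against $\mathbf w'$. Therefore
$$F_k(\mathbf w'\circ\mathbf x)-F_N(\mathbf w\circ\mathbf x)=\sum_{j\in P_N\setminus P_k}\min\{a_j,\tau\}-c(P\setminus P_N)+c([n]\setminus P).$$

Suppose first that $c(P\setminus P_N)=0$. Since $c_j$ is nonincreasing in $j$ and $|P_N|\le N$,
$$c([n]\setminus P)=c([n]\setminus P_N)\ge\sum_{j>N}c_j=\gamma\tau,$$
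as needed. Otherwise $|P_N|=N$ and every $j\in P_N$ has $a_j>\tau$, so the first sum equals $2\gamma\tau$. Every index in $P\setminus P_N$ exceeds $N$, so $c(P\setminus P_N)\le\gamma\tau$. The difference is again at least $\gamma\tau$. ∎

**Corollary 1.** *For every $b$ and every distribution on $\{\pm1\}^n\times\{\pm1\}$, the vector $\mathbf w'$ of Thm. 1 satisfies*
$$\mathcal R^{\rm rnd}_k(\mathbf w',b)\le\mathcal R^{\rm del}_{k+2\gamma}(\mathbf w,b)+e^{-\gamma^2/2k}.$$
*If $\gamma=k$, it also satisfies $\mathcal R^{\rm cor}_k(\mathbf w',b)\le\mathcal R^{\rm del}_{3k}(\mathbf w,b)$.*

*Proof.* Suppose that $(\mathbf w,b)$ withstands $k+2\gamma$ deletions on $(\mathbf x,y)$. By Thm. 1, applied to $y\mathbf x$, the bias and the uncorrupted features contribute more than $\gamma\tau$ to the margin of $(\mathbf w',b)$. Each corrupted feature contributes a number in $[-\tau,\tau]$. This settles the adversarial case, and Hoeffding's inequality settles the random case. ∎

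Thm. 1 also lends support to $L_\infty$ regularization. Suppose that some classifier with $b=0$ withstands $k+2\gamma$ deletions on a training set, by however small a margin. Then $\tau>0$, and $C\mathbf w'/\tau$ lies in $[-C,C]^n$ and has margin at least $C\gamma$ after any $k$ deletions. So for $\pm1$ features, the margin that Dekel and Shamir require can always be bought with spare deletions.

## 3. Solving the Multiclass Problem by Rescaling

We return to general $K$, $\mu$ and $\mathbf v$, and we put $r=K-1$. Clipping each difference $\mathbf w_y-\mathbf w_{y'}$ separately does not give a linear classifier, because the clipped differences need not sum to zero around a cycle of classes. Instead we pick $\boldsymbol\kappa\in[0,1]^n$ and use the matrix $W_{\boldsymbol\kappa}$ whose weight vectors are $\boldsymbol\kappa\circ\mathbf w_y$.

### 3.1. Adversarial Values

**Theorem 2.** *Let $k>0$ and $N=(1+2r/\mu)k$. For every $W$ there is a $\boldsymbol\kappa\in[0,1]^n$ such that, for every $\mathbf b$ and every distribution on $\mathcal X_\mu\times[K]$,*
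$$\mathcal R^{\rm cor}_k(W_{\boldsymbol\kappa},\mathbf b)\le\mathcal R^{\rm del}_{N^+}(W,\mathbf b).$$
*For $\pm1$ features, unit values and an integer $k$, the budget $N^+$ equals $(2K-1)k$.*

We begin by splitting the search for $\boldsymbol\kappa$ into $n$ one-dimensional problems. A *scenario* is a tuple $\omega=(\mathbf x,y,y',\mathbf t,\mathbf t')$ with $\mathbf x\in\mathcal X_\mu$, $y\ne y'$ and $\mathbf t,\mathbf t'\in[0,1]^n$. It determines $\mathbf d=\mathbf w_y-\mathbf w_{y'}$ and $\mathbf u=\mathbf d\circ\mathbf x$. We say that $\boldsymbol\kappa$ *handles* the scenario if
$$\sum_j\kappa_j\big((1-t_j)u_j-t_j'|d_j|\big)\ \ge\ F_N(\mathbf u).\tag{3}$$
Here $\mathbf t$ describes the signal that is removed and $\mathbf t'$ describes the noise that is added.

**Lemma 1.** *Fix a set of scenarios. Suppose that for every finitely supported distribution on this set, some $\boldsymbol\kappa\in[0,1]^n$ satisfies Eq. (3) in expectation. Then a single $\boldsymbol\kappa\in[0,1]^n$ handles every scenario in the set.*

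*Proof.* Eq. (3) is affine in $\boldsymbol\kappa$. By the minimax theorem, each finite collection of scenarios is handled by a single $\boldsymbol\kappa$. Each scenario defines a closed subset of $[0,1]^n$, so the claim follows by compactness. ∎

From now on we fix a distribution $p$ with finite support $\Omega$. All functions below are defined on $\Omega$, and expectations are taken with respect to $p$. Let $\ell=\ell(\omega)$ attain the maximum in Eq. (1). Define $z_j=u_j/v_j$ and $a_j=|d_j|/v_j$, so that $\mu a_j\le|z_j|\le a_j$. Set
$$G_j(\kappa)=\min\{z_j,\ell\}-\kappa(1-t_j)z_j+\kappa t_j'a_j.$$
Then Eq. (3) holds in expectation exactly when $\sum_jv_j\mathbb E[G_j(\kappa_j)]\le N\,\mathbb E[\ell]$. If $\mathbb E[\ell]=0$, this is achieved by $\boldsymbol\kappa=\mathbf 0$. Otherwise we divide $W$ and $\ell$ by $\mathbb E[\ell]$. We may thus assume that $\mathbb E[\ell]=1$, and our goal becomes
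$$\sum_jv_j\,\mathbb E[G_j(\kappa_j)]\le N.\tag{4}$$
For a feature that we leave unscaled, we will use the bound
$$G_j(1)\le t_j\min\{z_j,\ell\}+t_j'a_j.\tag{5}$$

The number of classes enters through one observation. Each function $d_j/v_j$ belongs to the space
$$U=\{\omega\mapsto\phi_y-\phi_{y'}\ :\ \boldsymbol\phi\in\mathbb R^K\},$$
whose dimension is at most $r$. The *sensitivity* of $U$ is the function
$$\pi(\omega)=\max\{|f(\omega)|:\ f\in U,\ \mathbb E|f|\le1\}.$$
By definition, $a_j\le\mathbb E[a_j]\,\pi$. When $\pi(\omega)>0$, we let $\pi_\omega$ be the sensitivity of the subspace $\{f\in U:f(\omega)=0\}$. When $\pi(\omega)=0$, we put $\pi_\omega=0$. Part (b) of the next lemma is used only in Sec. 3.2.

**Lemma 2.** *(a) $\mathbb E[\pi]\le r$, and $\mathbb E[\pi_\omega]\le r-1$ for each $\omega$. (b) If $f\in U$, $\mathbb E|f|=1$ and $\pi(\omega)>0$, then*
$$\mathbb E\big[\min\{|f|,\pi_\omega\}\big]\ge1-\frac{|f(\omega)|}{\pi(\omega)}.$$

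*Proof.* (a) Among the bases of $U$ that lie in the unit ball $\{\mathbb E|f|\le1\}$, choose one, $(f_i)$, with the largest absolute determinant. By Cramer's rule, every $f$ in the ball has coefficients in $[-1,1]$ in this basis. So $\pi\le\sum_i|f_i|$ and $\mathbb E[\pi]\le\dim U$. The same argument applies to the subspace defining $\pi_\omega$, which is a proper subspace when $\pi(\omega)>0$.

(b) Let $\theta=|f(\omega)|/\pi(\omega)\le1$. Choose $g$ in the unit ball with $\theta g(\omega)=f(\omega)$. The function $h=f-\theta g$ vanishes at $\omega$, and $m=\mathbb E|h|$ lies in $[1-\theta,1+\theta]$. We have
$$\pi_\omega\ge\frac{|h|}{\max\{1,m\}},\qquad\mathbb E\big[\min\{|f|,|h|\}\big]\ge\frac{1+m-\theta}2.$$
If $m\le1$, the claim follows from $m\ge1-\theta$. If $m>1$, the expectation in the claim is at least $\frac{1+m-\theta}{2m}\ge\frac1{1+\theta}\ge1-\theta$. ∎

*Proof of Theorem 2.* We use the scenarios with $\mathbf t=\mathbf t'\in B_k$. Fix a feature $j$, drop its index, and let $A=\mathbb E[a]$. We claim that some $\kappa\in[0,1]$ satisfies
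$$\mathbb E[G(\kappa)]\le\mathbb E\big[t\,(\ell+2\pi/\mu)\big].\tag{6}$$

If $A\le2/\mu$, then $a\le2\pi/\mu$, and Eq. (5) shows that $\kappa=1$ works.

If $A>2/\mu$, take $\kappa=1/(\mu A)<1/2$. Then
$$\min\{z,\ell\}-\kappa z\ \le\ \ell-\kappa|z|\ \le\ \ell-a/A.$$
The first inequality is clear for $z\ge0$. For $z<0$, its left side is $-(1-\kappa)|z|\le-\kappa|z|$. The function $\ell-a/A$ has mean zero. The remaining part of $G(\kappa)$ is $\kappa t(z+a)\le2\kappa ta\le2t\pi/\mu$. This proves Eq. (6).

Now multiply Eq. (6) by $v_j$ and sum over $j$. Since $\sum_jv_jt_j\le k$ in every scenario, Lemma 2(a) bounds the total by $k(1+2r/\mu)=N$. This is Eq. (4), so by Lemma 1 a single $\boldsymbol\kappa$ handles all of our scenarios.

Finally, suppose that $(W,\mathbf b)$ withstands deletion with budget $N^+$ on $(\mathbf x,y)$, and that a set $S$ with $V(S)\le k$ is corrupted. Let $\mathbf t=\mathbf t'$ be the indicator of $S$. The margin of $(W_{\boldsymbol\kappa},\mathbf b)$ for $y$ over $y'$ is at least $b_y-b_{y'}$ plus the left side of Eq. (3). By Eqs. (2) and (3), it is positive. ∎

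### 3.2. Random Values

Random noise on $k$ features mostly cancels out, so we need to absorb only about $\sqrt k$ adversarial values. The main cost now comes from the signal that is removed.

**Theorem 3.** *Let $k,\gamma>0$, let $I\ge1$ be an integer, and let*
$$N=(r+1/I)\,k+2rI\mu^{-I}\gamma.$$
*For every $W$ there is a $\boldsymbol\kappa\in[0,1]^n$ such that, for every $\mathbf b$ and every distribution on $\mathcal X_\mu\times[K]$,*
$$\mathcal R^{\rm rnd}_k(W_{\boldsymbol\kappa},\mathbf b)\le\mathcal R^{\rm del}_{N^+}(W,\mathbf b)+r\,e^{-\gamma^2/2k}.$$

Fix $K$, $\mu$ and $\epsilon\in(0,1)$. The choice $\gamma=\sqrt{2k\ln(r/\epsilon)}$ makes the last term equal to $\epsilon$. Letting $I$ grow slowly with $k$ then gives $N=(K-1+o(1))k$, so the leading constant does not depend on $\mu$. For $\mu=1$, the choice $I=\lceil k^{1/4}\rceil$ gives $N=(K-1)k+O(k^{3/4})$.

We first compare random noise with a small adversarial budget.

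**Lemma 3.** *Let $V(S)\le k$, and let $(\eta_j)_{j\in S}$ be independent zero-mean random variables in $[-1,1]$. For any $\mathbf c\in\mathbb R^n$, writing $|\mathbf c|$ for the vector of absolute values,*
$$\Pr\Big(\sum_{j\in S}c_j\eta_j<-T_\gamma(|\mathbf c|)\Big)\le e^{-\gamma^2/2k}.$$

*Proof.* Number $S$ as $1,\dots,s$ so that $q_j=|c_j|/v_j$ is nonincreasing, and put $q_{s+1}=0$. For $0\le m\le s$, define
$$X_m=-\sum_{j\le m}\operatorname{sign}(c_j)v_j\eta_j,\qquad Y_m=\min\Big\{\gamma,\sum_{j\le m}v_j\Big\}.$$
The maximal form of Hoeffding's inequality (Hoeffding, 1963) gives
$$\Pr\big(\max_mX_m>\gamma\big)\le\exp\Big(-\frac{\gamma^2}{2\sum_{j\in S}v_j^2}\Big)\le e^{-\gamma^2/2k}.$$
Outside this event, $X_m\le Y_m$ for all $m$. Summation by parts then gives
$$-\sum_{j\in S}c_j\eta_j=\sum_{m=1}^s(q_m-q_{m+1})X_m\le\sum_{m=1}^s(q_m-q_{m+1})Y_m=\sum_{m=1}^s\frac{Y_m-Y_{m-1}}{v_m}\,|c_m|.$$
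The coefficients in the last sum form a vector in $B_\gamma$, so the sum is at most $T_\gamma(|\mathbf c|)$. ∎

*Proof of Theorem 3.* We use the scenarios with $\mathbf t\in B_k$ and $\mathbf t'\in B_\gamma$. Charging the removed signal to $\ell+\pi$ would cost $(r+1)k$. To save the extra $k$, we let $\ell$ stand in for one dimension of $U$.

Let $M_0=0$ and $M_{i+1}=(M_i+2)/\mu$, so that $M_I\le2I\mu^{-I}$. The numbers $\mathbb E[\min\{\ell,M_i\pi\}]$ are nondecreasing and lie in $[0,1]$. Hence for some $i<I$, the step from $i$ to $i+1$ is at most $1/I$. Put $M=M_i$ and $M'=M_{i+1}$, and define
$$\ell^*=\min\{\ell,M\pi\},\qquad c=\mathbb E[\ell^*],$$
$$\rho=(1-c)\pi+\sum_{\omega\in\Omega}p(\omega)\ell^*(\omega)\,\pi_\omega,\qquad\alpha=\min\{\ell,M'\pi\}+\rho.$$
By Lemma 2(a),
$$\mathbb E[\alpha]\le(c+1/I)+(1-c)r+c(r-1)=r+1/I.$$

Fix a feature $j$, drop its index, and let $A=\mathbb E[a]$. We claim that some $\kappa\in[0,1]$ satisfies
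$$\mathbb E[G(\kappa)]\le\mathbb E[t\alpha+t'M'\pi].\tag{7}$$

If $A\le M'$, then $z\le a\le M'\pi$, and Eq. (5) shows that $\kappa=1$ works.

Suppose that $A>M'$. Let $\hat a=a/A$ and $\theta=\hat a/\pi\le1$, with $\theta=0$ where $\pi=0$. Note that $\ell^*$ also vanishes where $\pi=0$. Define
$$\sigma=(1-c)\hat a+\sum_{\omega\in\Omega}p(\omega)\ell^*(\omega)\min\{\hat a,\pi_\omega\},\qquad\psi=\theta\ell^*+\sigma.$$
Then $\sigma\le\hat a$ and $\sigma\le\rho$. Lemma 2(b) gives $\mathbb E[\sigma]\ge1-c+\mathbb E[(1-\theta)\ell^*]=1-\mathbb E[\theta\ell^*]$. Together with $\theta\ell^*\le\min\{\ell^*,M\hat a\}$, this yields
$$\mathbb E[\psi]\ge1,\qquad\psi\le\alpha,\qquad\psi\le(M+1)\hat a.$$

Take $\kappa=(M+1)/(\mu A)$. Since $\mu A>M+2$, we have $\kappa<1$ and
$$\kappa|z|\ge(M+1)\hat a\ge\psi,\qquad(1-\kappa)|z|\ge(\mu A-M-1)\hat a\ge\sigma.$$
It follows that
$$\min\{z,\ell\}-\kappa(1-t)z\le\ell-\psi+t\alpha.$$
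Indeed, for $z\ge0$ the left side is at most $\ell-(1-t)\psi$. For $z<0$ it is at most $-(1-\kappa)|z|\le-\sigma\le\ell-\psi$. Moreover, $\mathbb E[\ell-\psi]\le0$, and $\kappa a=(M+1)\hat a/\mu\le M'\pi$. This proves Eq. (7).

Multiplying Eq. (7) by $v_j$ and summing over $j$ gives at most $k(r+1/I)+\gamma M'r\le N$. By Lemma 1, a single $\boldsymbol\kappa$ handles all of our scenarios. Let $\mathbf t$ be the indicator of the corrupted set $S$, and optimize Eq. (3) over $\mathbf t'$. We obtain
$$\sum_{j\notin S}\kappa_ju_j\ \ge\ F_N(\mathbf u)+T_\gamma(|\boldsymbol\kappa\circ\mathbf d|).$$
On any example that satisfies Eq. (2), Lemma 3 now shows that the margin of $y$ over $y'$ is positive with probability at least $1-e^{-\gamma^2/2k}$. A union bound over the $r$ choices of $y'$ completes the proof. ∎

## 4. Lower Bounds

We now show that neither leading constant can be improved, even if the new classifier is chosen with full knowledge of the distribution.

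**Theorem 4.** *Let $K\ge2$ and $k\ge1$ be integers, and assume unit values. For each statement below, there is an $n$ and a distribution on $\{\pm1\}^n\times[K]$ for which it holds.*

*(a) Some linear classifier has $\mathcal R^{\rm del}_N=0$ with $N=(2K-1)k-K+1$, but every linear classifier has $\mathcal R^{\rm cor}_k\ge\frac1{100K}$.*

*(b) Some linear classifier has $\mathcal R^{\rm del}_N=0$ with $N=(K-1)k-1$, but every linear classifier has $\mathcal R^{\rm rnd}_k\ge\frac1{400K}$.*

### 4.1. A Cycle of Binary Problems

Both constructions arrange the classes in a cycle. Let $(y_i,y_i')=(i,i+1)$ for $1\le i\le K-1$, and let $(y_0,y_0')=(1,K)$. The weights that decide pair $0$ are the sum of the weights that decide the other pairs. Each of those pairs will force the classifier to shrink some weights, and pair $0$ will suffer all of these losses together.

Let $H$ be a set of *heavy* features. A *signal* is a pair $(\mathbf z,g)\in\{\pm1\}^H\times[-1,1]$. The number $g$ will be spread over so many *light* features that deletion hardly affects it. We call a family $(\mathbf d_i,\lambda_i)\in\mathbb R^H\times\mathbb R$, $0\le i\le K-1$, *consistent* if $(\mathbf d_0,\lambda_0)=\sum_{i\ge1}(\mathbf d_i,\lambda_i)$.

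**Lemma 4.** *Let $Z_0,\dots,Z_{K-1}$ be lists of signals of total length $2K-1$. Suppose that some consistent family satisfies*
$$F_N(\mathbf d_i\circ\mathbf z)+\lambda_ig>0\quad\text{for all }i\text{ and all }(\mathbf z,g)\in Z_i.\tag{8}$$
*Then there is a distribution over examples with $\pm1$ features, including those in $H$, that has two properties.*

*(i) Some linear classifier has $\mathcal R^{\rm del}_N=0$.*

*(ii) Every linear classifier determines a consistent family $(\mathbf d_i,\lambda_i)$ for which the following holds. For each $(\mathbf z,g)\in Z_i$ there is a sign $\xi$ and an event of probability at least $\frac1{100K}$ on which the heavy features equal $\xi\mathbf z$. On this event, replacing them by $\xi\tilde{\mathbf z}$ causes a mistake whenever $\langle\mathbf d_i,\tilde{\mathbf z}\rangle+\lambda_ig\le0$.*

*Proof.* We add $L$ light features and, for each class, a block of $L$ *tag* features. To draw an example, pick one of the $2K-1$ list entries uniformly, say $(\mathbf z,g)\in Z_i$, and pick a uniform sign $\xi$. Draw $\mathbf s\in\{\pm1\}^L$ with independent coordinates of mean $g/2$, conditioned on their average being within $\delta$ of $g/2$. The heavy features are $\xi\mathbf z$ and the light features are $\xi\mathbf s$. The tag blocks of $y_i$ and $y_i'$ are all $+1$, and the other tag blocks are all $-1$. The label is $y_i$ if $\xi=1$ and $y_i'$ otherwise.

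(i) Use the family in Eq. (8), with zero biases. Give class $y$ the heavy weights $\sum_{i\ge y}\mathbf d_i$, the weight $\frac2L\sum_{i\ge y}\lambda_i$ on each light feature, and the weight $\Gamma/L$ on each feature of its own tag block. Its other weights are zero. After any $N$ deletions, the margin of the label over the other class of the pair is at least
$$F_N(\mathbf d_i\circ\mathbf z)+\lambda_ig-2|\lambda_i|\delta-O\big(N(1+\Gamma)/L\big).$$
Its margin over any remaining class is at least $2\Gamma-O(1)-N\Gamma/L$. The hidden constants depend only on the family. We choose $\Gamma$ large, $\delta$ small, and then $L$ large, so that all these margins are positive. We also take $L$ large enough that each conditioning event has probability at least $23/24$.

(ii) Given $(W,\mathbf b)$, let $\mathbf d_i$ and $\mathbf e_i$ be the heavy and light parts of $\mathbf w_{y_i}-\mathbf w_{y_i'}$, and let $\lambda_i=\frac12\sum_je_{i,j}$. This family is consistent. When the heavy features are $\xi\tilde{\mathbf z}$, the margin of the label over the other class of the pair is
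$$\langle\mathbf d_i,\tilde{\mathbf z}\rangle+\langle\mathbf e_i,\mathbf s\rangle+\xi\beta_i,$$
where $\beta_i$ collects the biases and tags and depends only on $i$. Choose $\xi$ so that $\xi\beta_i\le0$.

Before conditioning, $X=\langle\mathbf e_i,\mathbf s\rangle-\lambda_ig$ is a sum of independent centered terms. A $\pm1$ variable with mean in $[-\frac12,\frac12]$ has kurtosis at most $7/3$, so $\mathbb E[X^4]\le3(\mathbb E[X^2])^2$. By Hölder's inequality, $(\mathbb E|X|)^2\ge\mathbb E[X^2]/3$. By the Cauchy–Schwarz inequality,
$$\big(\tfrac12\mathbb E|X|\big)^2=\big(\mathbb E[-X]_+\big)^2\le\mathbb E[X^2]\,\Pr(X\le0).$$
So $\Pr(X\le0)\ge1/12$, which also holds if $X$ is identically zero. After conditioning, this probability is at least $1/24$. The required event consists of drawing the given list entry, the chosen sign, and $X\le0$. Its probability is at least $\frac1{2(2K-1)}\cdot\frac1{24}\ge\frac1{100K}$. ∎

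### 4.2. Choosing the Signals

*Proof of Theorem 4.* In both parts, $H$ is the disjoint union of blocks $H_1,\dots,H_{K-1}$.

(a) Let $h=2k-1$ and $Q=(K-2)h$, so that $N=3k+Q-1$. Let $|H_i|=h$ for $i\ge2$. Let $|H_1|=m$, where $m>2k+Q$ is large, and put $\Lambda=1-2k/m\in(0,1)$. The lists are as follows.

- $Z_1$ has one signal. It has $\mathbf z=+1$ on $k$ fixed features of $H_1$, $\mathbf z=-1$ on the rest of $H$, and $g=1$.
- For $i\ge2$, $Z_i$ has one signal for each $\chi\in\{\pm1\}$. It has $\mathbf z=+1$ on $H_i$, $\mathbf z=\chi$ on $H\setminus H_i$, and $g=1/h$.
- $Z_0$ has one signal for each $\chi\in\{\pm1\}$. It has $\mathbf z=+1$ on $H_1$, $\mathbf z=\chi$ on $H\setminus H_1$, and $g=-\Lambda-(\chi-\Lambda)\frac Q{m-k}\in[-1,1]$.

To verify Eq. (8), let $\mathbf d_i$ be the indicator of $H_i$ for $i\ge1$. Let $\lambda_1=m-k+\frac1{2K}$, and let $\lambda_i=\frac1{2K}$ for $i\ge2$. On $Z_1$ we have $F_N\ge-(m-k)$, and on $Z_i$ with $i\ge2$ we have $F_N\ge0$. So Eq. (8) holds on these lists. On $Z_0$, its left side is at least
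$$(m+\chi Q-N)+(m-k)g-\tfrac12\ =\ m-\Lambda(m-k)+\Lambda Q-N-\tfrac12.$$
As $m\to\infty$, this tends to $3k+Q-N-\frac12=\frac12$. We fix $m$ so that it is positive, and apply Lemma 4.

Suppose that some linear classifier has $\mathcal R^{\rm cor}_k<\frac1{100K}$, and consider its consistent family. By Lemma 4(ii), the linear functional $(\mathbf d_i,\lambda_i)$ is positive on every point obtained from a signal in $Z_i$ by negating $k$ heavy features. It is therefore positive on averages of such points. Let $\boldsymbol\zeta=(-\mathbf 1,1)\in\mathbb R^H\times\mathbb R$.

- In $Z_1$, negating the $k$ positive features gives $\boldsymbol\zeta$.
- In $Z_i$ with $i\ge2$, negate a uniformly random $k$-subset of $H_i$, and draw $\chi$ with mean $-1/h$. Since $1-2k/h=-1/h$, the average is $\boldsymbol\zeta/h$.
- In $Z_0$, negate a uniformly random $k$-subset of $H_1$, and draw $\chi$ with mean $\Lambda$. The average is $-\Lambda\boldsymbol\zeta$.

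So the functionals with $i\ge1$ are all positive at $\boldsymbol\zeta$, while their sum is negative there. This is a contradiction.

(b) Let $|H_i|=k$ for all $i$. The list $Z_0$ has the single signal $(\mathbf 1,-1)$. For $i\ge1$, the list $Z_i$ has one signal for each $\chi\in\{\pm1\}$, with $\mathbf z=+1$ on $H_i$, $\mathbf z=\chi$ on $H\setminus H_i$, and $g=1/k$. For $i\geq 1$, take $\mathbf d_i$ to be the indicator of $H_i$, and take $\lambda_i=1/K$. The left side of Eq. (8) is at least $\frac1{Kk}$ on these lists. On $Z_0$ it equals $(K-1)k-N-\frac{K-1}K=\frac1K$. So Lemma 4 applies.

Now take any linear classifier and its consistent family. If $\langle\mathbf d_0,\mathbf 1\rangle\le\lambda_0$, it errs with probability at least $\frac1{100K}$ without any noise. Otherwise, some $i\ge1$ satisfies
$$\lambda_i<\langle\mathbf d_i,\mathbf 1\rangle\le kD+E,\qquad\text{where }D=\max_{j\in H_i}|d_{i,j}|,\quad E=\Big|\sum_{j\in H\setminus H_i}d_{i,j}\Big|.$$
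Choose the signal in $Z_i$ for which $H\setminus H_i$ contributes $-E$. Let the adversary replace the features of $H_i$ by uniform signs. With probability at least $1/4$, a feature attaining $D$ contributes $-D$ and the rest of $H_i$ contributes at most $0$. In that case
$$\langle\mathbf d_i,\tilde{\mathbf z}\rangle+\lambda_i/k\le-D-E+D+E/k\le0.$$
By Lemma 4(ii), the risk is at least $\frac1{400K}$. ∎

Some dependence on $\mu$ in Thm. 2 is also necessary. Take unit values, an integer $k$, and $n=\lfloor k(1+1/\mu)\rfloor$. Let $\mathbf x=y\mu\mathbf 1$ for a uniform label $y\in\{\pm1\}$. The majority vote withstands $n-1$ deletions. However, replacing a random set of $k$ features by $-y$ gives the average instance $y\frac{\mu(n-k)-k}n\mathbf 1$, and $\mu(n-k)\le k$. Mixing this with the clean instance shows that the origin is an average of corrupted instances of either class. Every linear classifier therefore has $\mathcal R^{\rm cor}_k\ge1/2$. In particular, no finite exchange rate holds on all of $[-1,1]^n$.

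## 5. Conclusions

For linear classifiers over $\pm1$ features, the worst-case price of a corrupted feature is asymptotically $2K-1$ missing features when its value is adversarial, and $K-1$ when its value is random. In both cases it is enough to train against deletion and then rescale the features.

The growth with $K$ comes from keeping only one weight vector per class. Given a classifier that withstands $3k$ deletions, we can apply Thm. 1 to each pair of classes separately and predict the class that wins all of its contests. This all-pairs rule withstands $k$ corruptions on the same examples, for every $K$. On the distributions of Thm. 4(a), it therefore tolerates asymptotically at least $(2K-1)/3$ times as much corruption without error as any linear classifier.

Three finer questions remain open. For $K\ge3$, our bounds on the least sufficient budget against adversarial values differ by $K-2$. We have not determined the second-order term for random values. Finally, for $\mu<1$ we do not know the exact adversarial rate.

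## References

Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research*, 52, 35–53.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., & Sidford, A. (2015). Uniform sampling for matrix approximation. *Proceedings of ITCS*. arXiv:1408.5099.

Dasgupta, A., Drineas, P., Harb, B., Kumar, R., & Mahoney, M. W. (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*, 38, 2060–2078.

Dekel, O., & Shamir, O. (2008). Learning to classify with missing and corrupted features. *Proceedings of ICML 25*.

Dekel, O., Shamir, O., & Xiao, L. (2010). Learning to classify with missing and corrupted features. *Machine Learning*, 81, 149–178.

Delgosha, P., Hassani, H., & Pedarsani, R. (2021). Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Lee, J. C. H., & Pittas, T. (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

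Globerson, A., & Roweis, S. (2006). Nightmare at test time: Robust learning by feature deletion. *Proceedings of ICML 23* (pp. 353–360).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Langberg, M., & Schulman, L. J. (2010). Universal $\epsilon$-approximators for integrals. *Proceedings of SODA*.

Levine, A., & Feizi, S. (2020). Robustness certificates for sparse adversarial attacks by randomized ablation. *Proceedings of AAAI*.

Mesterharm, C., Izmailov, R., Alexander, S., & Tsang, S. (2019). Subspace methods that are resistant to a limited number of features corrupted by an adversary. arXiv:1902.07280.
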